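# A SHORT PROOF AND A CORRECTION OF THE L^∞ RATES OF KERNEL DENSITY ESTIMATORS FOR β-MIXING DATA

Claude

*Autonomous unpublished manuscript*

The main theorems of Yu (1993) make two assertions about kernel estimators for β-mixing sequences: a uniform rate that depends on the mixing exponent, and the iid minimax rate when that exponent is large. The first is given a short proof here, in a stronger form. The second is shown to be false as stated, however large the exponent. The same short proof yields two replacements: the true minimax rate up to a logarithm, and, under an added variance bound, the iid rate with the sharp mixing threshold. All rates hold on the whole space, for the density and its derivatives, in probability, in expectation and almost surely.

*AMS subject classifications.* Primary 62G07; secondary 62M05.

*Key words and phrases.* Absolute regularity, counterexample, density estimation, kernel, Markov chain, uniform convergence.

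## 1. Introduction.

This paper concerns the maximal error of a kernel estimator computed from dependent observations. For iid data and a density of smoothness $p$ on $R^d$, the best uniform rate for a derivative of order $m$ is $(n^{-1}\log n)^{(p-m)/(2p+d)}$ [Khas'minskii (1978), Stone (1983)]. Yu (1993) studied stationary sequences with β-mixing coefficients $O(k^{-r})$. Her Theorem 3.4(i) gives slower rates for every $r>0$, and her Theorems 3.4(ii) and 3.6 assert the iid rate for large $r$. Later uniform results, such as those of Hansen (2008), assume bounds on joint densities as well as mixing. For integrated risks, β-mixing alone does give iid rates [Viennet (1997)].

Yu's theorems cannot be proved at full strength, because **their assertion of the iid rate is false**. For every $r>1$, no estimator has a uniform rate better than $n^{-(p-m)/(2p+d+d/r)}$ over her smooth classes. Her own estimator already fails for one fixed Markov chain with a $C^\infty$ density. The error lies in a variance bound, her Lemma A2. We know of no earlier correction.

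We prove three positive results by one argument. The first is her Theorem 3.4(i) in full, for a wider range of exponents. The second is an upper bound that matches the lower bound above up to a logarithm. The third is the iid rate when the variance bound is assumed, under a mixing condition that is shown to be best possible.

Yu's proof uses independent blocks, two symmetrizations, covering numbers and moments of high order. The shortest later method known to us constructs independent blocks by iterating the coupling lemma of Berbee (1979). It then applies Bernstein's inequality and a union bound, and estimates the coupling error separately [cf. Doukhan, Massart and Rio (1995), Rio (2017), Deb and Mukherjee (2024)]. That method gives inequalities of the same kind as our Lemma 3.1. Here these steps are replaced by a single recursion for a smoothed maximum, which needs only the definition of β, Jensen's inequality and $e^z\le 1+z+z^2$ for $|z|\le1$. One inequality then gives all three modes of convergence, with no entropy or tail assumption.

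The blocks go back to Bernstein (1927). The smoothed maximum is the potential of the exponential weights method [Cesa-Bianchi and Lugosi (2006)], which Abélès, Clerico and Neu (2024) apply to mixing data by means of delays. Replacing one summand at a time is Lindeberg's device; see Chatterjee (2005) for its use with smoothed maxima.

Section 2 states Yu's assertions and proves two elementary lemmas. Section 3 contains the proof of the rates. Section 4 gives the counterexamples, one of which is verified in the Appendix. The letters $C$ and $c$ stand for positive constants, not always the same, which are uniform over the class of sequences considered.

## 2. Preliminaries.

Let $X_1,X_2,\dots$ be stationary with density $f$ on $\mathscr D$, which is a unit cube or $R^d$. The coefficient $\beta(k)$ is the supremum over $j$ of the total variation distance between the joint law of $(X_i)_{i\le j}$ and $(X_i)_{i\ge j+k}$ and the product of their laws. Thus, if $U$ is a function of the first vector, $V$ is a function of the second and $V'$ is an independent copy of $V$, then

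$$|E\Phi(U,V)-E\Phi(U,V')|\le 2\|\Phi\|_\infty\,\beta(k). \tag{2.1}$$

We consider a class $\mathscr F$ of such sequences for which, with fixed $M,B,r>0$,

$$f\le M,\qquad \beta(k)\le Bk^{-r}. \tag{2.2}$$

Let $D^m$ be a partial derivative of order $m<p$. As in Yu (1993), the kernel $K$ has compact support, $\int K=1$, and $L=D^mK$ is Hölder-continuous, say with exponent $\gamma$. Put

$$\hat f_n(x)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big),\qquad \Delta_n=\sup_{x\in\mathscr D}|D^m\hat f_n(x)-D^mf(x)|.$$

Smoothness enters her theorems, and ours, through the following hypothesis.

*Bias assumption.* $\ \sup_{x\in\mathscr D}|ED^m\hat f_n(x)-D^mf(x)|\le Ch_n^{p-m}$.

Write $g_{x,h}(y)=L((x-y)/h)$ and $S_n(g)=\sum_{i\le n}\{g(X_i)-Eg(X_i)\}$. The bias assumption gives

$$\frac{\Delta_n}{h_n^{p-m}}\le C+\frac{\sup_x|S_n(g_{x,h_n})|}{nh_n^{p+d}}. \tag{2.3}$$

Under these assumptions and a covering number condition on the kernel, Yu asserts that $\Delta_n=O(h_n^{p-m})$ in two situations.

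**(Y1)** [Her Theorem 3.4(i).] The bandwidth is $h_n\asymp(n^{-\delta}\log n)^{1/(2p+2d)}$. The bound holds

- in probability if $\delta<\min(r,1)$;
- in expectation if $\delta<2r(p+d)/\{p+2d+m+2r(p+d)\}$;
- almost surely if $\delta<\min(r-1,1)$.

**(Y2)** [Her Theorems 3.4(ii) and 3.6.] The bandwidth is $h_n\asymp(n^{-1}\log n)^{1/(2p+d)}$, and $r$ exceeds the following threshold.

| | In probability | In expectation | Almost surely |
|---|---|---|---|
| Cube | $1+d/p$ | $2+(d-m)/p$ | $2+d/p$ |
| $R^d$, $2p>d$ | $\frac{2p+d}{6p-3d}$ | $\frac{5p+5d-3m}{4p-2d}$ | $\frac{4p+4d}{2p-d}$ |

The second row also requires $r>1+3d/(4p-2d)$. The almost sure parts of (Y2) are printed with the exponent $(p-m)/(2p+2d)$, but her Remark 2 and her display (3.11) use them with the iid rate. We treat both readings.

The size of the blocks in our proof is governed by one condition.

*Variance condition of order $s>0$.* For all $x\in R^d$, $0<h\le1$ and $l\le h^{-s}$,

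$$ES_l(g_{x,h})^2\le Ch^{p+d-2s}. \tag{2.4}$$

We also name the bound that Yu's Lemma A2(i) asserts for her blocks and bandwidths.

*Condition (V).* $\ ES_l(g_{x,h})^2\le Clh^d$ for all $x\in R^d$, $0<h\le 1$ and $l\ge1$.

**LEMMA 2.1.** *The variance condition of order $s$ holds:*

(i) *for every $s>(p+d)/\min(r,1)$;*

(ii) *for $s=p+d/r$, if $r>1$;*

(iii) *for $s=p$, under (V).*

PROOF. Let $g=g_{x,h}$ and $c_k=|\mathrm{Cov}(g(X_1),g(X_{1+k}))|$. Then $ES_l(g)^2\le2l\sum_{0\le k<l}c_k$. By (2.1), $c_k\le C(k+1)^{-r}$. Also $c_k\le Eg(X_1)^2\le Ch^d$.

In case (i), $\rho=(p+d)/s<\min(r,1)$, so $ES_l(g)^2\le Cl^{2-\rho}$, which gives (2.4). In case (ii), splitting the sum at $k=h^{-d/r}$ gives

$$ES_l(g)^2\le Clh^{d-d/r}\quad\text{for all }l, \tag{2.5}$$

and (2.4) follows. Case (iii) is immediate. □

The next lemma reduces $R^d$ to a finite set. It cuts at quantiles, as in the classical proof of the Glivenko–Cantelli theorem.

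**LEMMA 2.2.** *For small $h$ there is a set $\mathscr U_h$ of at most $h^{-C}$ measurable functions, bounded by $\|L\|_\infty$, such that each $g=\pm g_{x,h}$, $x\in R^d$, has a majorant $u\in\mathscr U_h$ with $E(u-g)(X_1)\le h^{p+d}$.*

PROOF. Take $h$ so small that $g_{x,h}(y)=0$ for $|x-y|\ge1$, and let $T\ge2$ be an integer. On each axis let $t_j$, $0<j<T$, be a $j/T$ quantile of the corresponding coordinate of $X_1$. Cut the axis at the points $t_j+i/T$, $|i|\le T$. This produces at most $2T^2$ intervals. An interval longer than $1/T$ is at distance at least 1 from every $t_j$, so its open 1-neighborhood has probability at most $1/T$.

For each product $Q$ of such intervals and each sign, let $u=\sup_{x\in Q}(\pm g_{x,h})$. Consider $g=\pm g_{x,h}$ with $x\in Q$. If all sides of $Q$ have length at most $1/T$, then $u-g\le C(Th)^{-\gamma}$. Otherwise $u$ and $g$ both vanish off a set of probability at most $1/T$. Hence $E(u-g)(X_1)\le C(Th)^{-\gamma}+C/T$. Take $T$ of the order of a large power of $1/h$. □

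## 3. Rates of convergence in the L^∞ norm.

We first prove a maximal inequality, then a general bound (Theorem 3.2), and then read off the rates (Theorem 3.3).

**LEMMA 3.1.** *Let $1\le q\le N$ be integers. For $i\le N$, let $\xi_i=(\xi_{it})_{t\le J}\in[-1,1]^J$ be a function of $X_i$ with mean zero. Suppose that, in every coordinate, each sum of at most $q$ consecutive $\xi_i$ has second moment at most $q^2\varepsilon$. Then*

$$E\Big(\max_{t\le J}\sum_{i\le N}\xi_{it}-2N\varepsilon-2q\log(qJ)\Big)_+\le2+4N\beta(q).$$

PROOF. Cut $\{1,\dots,N\}$ into consecutive blocks of length $q$, the last possibly shorter. Let $qZ_1,\dots,qZ_k$ be the sums of the $\xi_i$ over the odd blocks, so that $k\le N/q$. Define

$$\Psi(w)=\log\Big(1+\sum_{t\le J}e^{w_t}\Big),\qquad W_j=Z_1+\dots+Z_j-j\varepsilon-\log(qJ),$$

where scalars are subtracted from every coordinate.

Let $Z_j'$ be an independent copy of $Z_j$. Its coordinates are centered and bounded by 1, so $Ee^{Z'_{jt}}\le1+EZ_{jt}^2\le e^\varepsilon$. Jensen's inequality for the logarithm, conditionally on $W_{j-1}$, gives

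$$E\Psi(W_{j-1}-\varepsilon+Z_j')\le E\Psi(W_{j-1}).$$

The function $\Phi(w,z)=\Psi(w+z)-\Psi(w)$ is bounded by 1 in absolute value for $z\in[-1,1]^J$. So (2.1), with $U=W_{j-1}-\varepsilon$ and $V=Z_j$, yields

$$E\Psi(W_j)\le E\Psi(W_{j-1})+2\beta(q). \tag{3.1}$$

Since $\Psi(W_0)\le1/q$ and $\Psi(w)\ge(\max_tw_t)_+$, iterating (3.1) and multiplying by $q$ gives

$$E\Big(\max_t\sum_{j\le k}qZ_{jt}-N\varepsilon-q\log(qJ)\Big)_+\le1+2N\beta(q).$$

The same bound holds for the even blocks. Add the two. □

**THEOREM 3.2.** *Assume (2.2), the bias assumption and the variance condition of order $s$. Let $h_n\asymp n^{-a}(\log n)^b$, with $a>0$, satisfy $nh_n^{p+d+s}\ge c\log n$. Then there is a constant $A$ such that, for large $N$,*

$$\sup_{\mathscr F}E\Big(\max_{N/2\le n\le N}\frac{\Delta_n}{h_n^{p-m}}-A\Big)_+\le C\big(h_N^s+h_N^{rs-p-d}\big). \tag{3.2}$$

*Consequently:*

(a) *if $rs\ge p+d$, then $\sup_{\mathscr F}E\Delta_n=O(h_n^{p-m})$;*

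(b) *if $rs>p+d$, then $\sup_{\mathscr F}E\sup_{n\ge N}(\Delta_n/h_n^{p-m}-A)_+\to0$. In particular, $\limsup_n\Delta_n/h_n^{p-m}\le A$ almost surely for every member of $\mathscr F$.*

PROOF. Let $n$ range over $[N/2,N]$, and let $H$ be the largest of the corresponding $h_n$, all of which are of order $H$. Put $q=\lfloor H^{-s}\rfloor$. The condition on the bandwidth gives

$$q\log N\le CNH^{p+d}, \tag{3.3}$$

so $1\le q\le N$ for large $N$. If $u\in\mathscr U_{h_n}$ is the majorant of $g=\pm g_{x,h_n}$ from Lemma 2.2, then

$$S_n(g)\le S_n(u)+NH^{p+d}. \tag{3.4}$$

For $l\le q$ we also have, by (2.4),

$$ES_l(u)^2\le2ES_l(g)^2+2q^2E(u-g)^2(X_1)\le Cq^2H^{p+d}.$$

Apply Lemma 3.1 with $\varepsilon=CH^{p+d}$ and with one coordinate for each such pair $t=(n,u)$, namely

$$\xi_{it}=1_{\{i\le n\}}\,\frac{u(X_i)-Eu(X_i)}{2\|L\|_\infty}.$$

There are $J\le N^C$ pairs. By (3.3) and (3.4),

$$E\Big(\max_n\sup_x|S_n(g_{x,h_n})|-CNH^{p+d}\Big)_+\le C+CNH^{rs}.$$

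Divide by $NH^{p+d}$, which is at least $cH^{-s}$, and use (2.3). This proves (3.2), and hence (a). Summing (3.2) over powers of 2 proves (b). □

**THEOREM 3.3.** *Assume (2.2) and the bias assumption, with $\mathscr D$ a cube or $R^d$. In each of the following cases, $\Delta_n=O(h_n^{p-m})$ in probability, in expectation and almost surely, uniformly over $\mathscr F$ in the sense of Theorem 3.2.*

(i) $0<\delta<\min\{1,\,2r/(1+r)\}$ *and* $h_n\asymp(n^{-\delta}\log n)^{1/(2p+2d)}$.

(ii) $r>1$ *and* $h_n\asymp(n^{-1}\log n)^{1/(2p+d+d/r)}$.

(iii) *Condition (V) holds,* $r>1+d/p$ *and* $h_n\asymp(n^{-1}\log n)^{1/(2p+d)}$.

*In case (iii), the bounds in probability and in expectation also hold for $r=1+d/p$.*

PROOF. Apply Lemma 2.1 and Theorem 3.2 with $s=(p+d)(2-\delta)/\delta$, $s=p+d/r$ and $s=p$, respectively. In case (i), the restriction on $\delta$ says that $s>(p+d)/\min(r,1)$, and $nh_n^{p+d+s}\asymp(\log n)^{1/\delta}$. In the other two cases, $nh_n^{p+d+s}\asymp\log n$, and the restriction on $r$ says that $rs>p+d$. For the last assertion use Theorem 3.2(a). □

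*Remarks on Theorem 3.3.*

REMARK 1. Each of the three bounds on $\delta$ in (Y1) is at most $\min\{1,2r/(1+r)\}$; the second is even below $2r/(1+2r)$. So part (i) contains (Y1), without the covering number condition. The slower almost sure rates printed in (Y2) also hold, at a larger bandwidth and for every $r>1$. To see this, take $s=p+d/r$ and $h_n\asymp(n^{-1}\log n)^{1/(2p+2d)}$ in Theorem 3.2.

REMARK 2. Part (iii) is (Y2) with (V) added and with the restriction $2p>d$ removed. All three thresholds for the cube, and the almost sure threshold for $R^d$, are at least $1+d/p$. The remaining two can be smaller, but Theorem 4.4 shows that for $1<r<1+d/p$ the conclusion fails even under (V). Thus part (iii) covers every case of (Y2) that is true under (V).

The following examples verify (V), with $c_k$ as in the proof of Lemma 2.1.

EXAMPLE 1 (Bounded joint densities). Suppose the pairs $(X_1,X_{1+k})$, $k\ge1$, have uniformly bounded densities and $r\ge2$. Then $c_k\le C\min(h^{2d},k^{-2})$ for $k\ge1$. Hence $\sum_kc_k\le Ch^d$, and (V) holds.

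EXAMPLE 2 (Markov chains and the Gibbs sampler). Suppose the $k$-step law of a stationary chain is within $\varphi(k)$ of equilibrium in total variation from every starting point, and $\sum\varphi(k)<\infty$. This includes the chains in Example 1 of Yu's Section 3. Then $c_k\le2\|g\|_\infty\varphi(k)E|g(X_1)|\le C\varphi(k)h^d$, and (V) holds.

Suppose instead that the chain is reversible and $\beta(k)\le B\rho^k$ with $\rho<1$. The spectral measure of the centered function $g$ has $2k$th moment $c_{2k}\le C\rho^{2k}$, so it is carried by $[-\rho,\rho]$. Hence $c_k\le\rho^kc_0$, and (V) holds again. Each coordinate of a stationary two-variable Gibbs sampler is a reversible chain, so geometric mixing does give the iid rate there.

## 4. A special Markov chain: failure of the iid rate.

We use a chain that lingers near one point. It is a variant of an example of Doukhan, Massart and Rio (1994), and it resembles the independence Metropolis sampler analyzed by Liu (1996). Sköld and Roberts (2003) showed that repeated values inflate the variance of kernel estimators. The lower bound follows Le Cam's two-point method [see Tsybakov (2009)].

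Let $\nu$ be a nonatomic law on a Euclidean space, and let $\theta$ be a measurable function with values in $[0,1]$. Start the chain from $\nu$. At each step draw $w$ uniformly from $(0,1)$. If the current state $y$ has $\theta(y)\le w$, stay there. Otherwise jump to a new point drawn from $\nu(\cdot\mid\theta>w)$. The probability of a jump from $y$ is thus $\theta(y)$.

**LEMMA 4.1.** *The chain is stationary and reversible, and $\beta(k)\le2\int(1-\theta)^k\,d\nu$.*

PROOF. For fixed $w$, the transition operator $Q_w$ is the conditional expectation in $L^2(\nu)$ given the σ-field generated by the Borel subsets of $\{\theta\le w\}$. Hence $Q=\int_0^1Q_w\,dw$ is self-adjoint, which gives reversibility and stationarity.

These σ-fields increase with $w$, so $Q_wQ_{w'}=Q_{\min(w,w')}$. Therefore $Q^k=EQ_W$, where $W$ is the minimum of $k$ independent uniform variables. The total variation distance from $Q_w(y,\cdot)$ to $\nu$ is at most 1 if $\theta(y)\le w$, and equals $\nu(\theta\le w)$ otherwise. By the Markov property,

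$$\beta(k)=\int\|Q^k(y,\cdot)-\nu\|_{TV}\,\nu(dy)\le2E\,\nu(\theta\le W)=2\int(1-\theta)^k\,d\nu.\qquad\square$$

Fix $r>1$, center the cube at the origin, and take $\theta(y)=\min(1,|y|^{d/r})$. If $\nu$ has a density bounded by $M$, then

$$\beta(k)\le2M\int_{R^d}e^{-k|y|^{d/r}}dy=Ck^{-r},$$

so (2.2) holds. Let $f_0$ be an even $C^\infty$ density with compact support inside the open cube, equal to a positive constant near 0.

Choose a point $x_0$ and an odd, compactly supported $C^\infty$ function $\psi$ such that

$$\int L(x_0-y)\psi(y)\,dy=1. \tag{4.1}$$

This is possible because $L\ne0$, as its Fourier transform shows. Take $x_0$ so that $L(x_0-\cdot)$ is supported in $\{y_1>0\}$, choose $\psi$ with compact support in that half-space, and extend it to an odd function.

Given $h=h_n\to0$, put

$$\eta=(nh^{d+d/r})^{-1/2},\qquad f_1=f_0+\eta\,\psi(\cdot/h).$$

If $\eta\to0$, then $f_1$ is a density on the cube for large $n$. Let $P_0$ and $P_1$ be the laws of the first $n$ terms of the chains with marginal densities $f_0$ and $f_1$.

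**LEMMA 4.2.** *Suppose $\eta\to0$. If $\liminf P_1(E_n)>0$ for events $E_n$, then $\liminf P_0(E_n)>0$.*

PROOF. The chain with marginal density $f$ has transition kernel

$$(1-\theta(y))\,\delta_y(dz)+\kappa(y,z)f(z)\,dz,\qquad\kappa(y,z)=\int_0^{\min(\theta(y),\theta(z))}\frac{dw}{\nu(\theta>w)}.$$

Since $\theta$ is even and $f_1-f_0$ is odd, $\kappa$ is the same for both chains. So $dP_1/dP_0$ is the product of $(f_1/f_0)(X_i)$ over $i=1$ and those $i\ge2$ with $X_i\ne X_{i-1}$. By reversibility, $P_1(X_{i-1}\ne X_i\mid X_i)=\theta(X_i)$. The Kullback–Leibler divergence is therefore

$$\begin{aligned}
\mathrm{KL}(P_1,P_0)&=\int\{1+(n-1)\theta\}\,f_1\log\frac{f_1}{f_0}\\
&\le\int\{1+(n-1)\theta\}\Big\{(f_1-f_0)+\frac{(f_1-f_0)^2}{f_0}\Big\}\\
&\le C(1+nh^{d/r})\,\eta^2h^d\le C,
\end{aligned}$$

where the linear term vanishes by oddness. Finally, Jensen's inequality on $E_n$ and on its complement gives $P_1(E_n)\log\{1/P_0(E_n)\}\le\mathrm{KL}(P_1,P_0)+\log2$. □

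**THEOREM 4.3.** (i) *Let $r>\max\{1,d/(2p)\}$ and $h_n\asymp(n^{-1}\log n)^{1/(2p+d)}$. For the fixed chain with marginal density $f_0$, there are numbers $\omega_n\asymp h_n^{-d/(2r)}(\log n)^{-1/2}\to\infty$ such that*

$$\liminf_nP(\Delta_n\ge\omega_nh_n^{p-m})>0.$$

(ii) *Let $r>1$, and let $M$ and then $B$ be large enough. Let $\mathscr W$ consist of the stationary sequences satisfying (2.2) whose densities have Hölder norm of order $p$ at most $M$. Then, with the infimum taken over all estimators $T_n$,*

$$\liminf_n\ \inf_{T_n}\ \sup_{\mathscr W}\ P\Big(\sup_{\mathscr D}|T_n-D^mf|\ge c\,n^{-(p-m)/(2p+d+d/r)}\Big)>0.$$

PROOF. (i) Here $\eta\asymp h^{p-d/(2r)}(\log n)^{-1/2}\to0$. Let $g=g_{hx_0,h}$ and

$$G=\frac1{nh^d\eta}\sum_{i\le n}\{g(X_i)-E_0g(X_1)\}.$$

By (4.1), $E_1G=1$. By (2.5), $\mathrm{Var}_1G\le Cnh^{d-d/r}/(nh^d\eta)^2=C$. The one-sided Chebyshev inequality shows that $P_1(G\ge1/2)$ is bounded away from zero. By Lemma 4.2, so is $P_0(G\ge1/2)$.

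Since $f_0$ is constant near 0, the estimator has no bias at $hx_0$ under $P_0$ for large $n$. Its error at that point is then exactly $\eta h^{-m}G$. Take $\omega_n=\eta h^{-p}/2$.

(ii) Take $h=n^{-1/(2p+d+d/r)}$. Then $\eta=h^p$, so both chains belong to $\mathscr W$. The uniform distance between $D^mf_0$ and $D^mf_1$ is $2\tau$, where $\tau=h^{p-m}\|D^m\psi\|_\infty/2>0$. Let $E_n$ be the event $\sup_{\mathscr D}|T_n-D^mf_0|\ge\tau$.

If $P_1(E_n)\le1/2$, then under $P_1$ the error of $T_n$ is at least $\tau$ with probability at least $1/2$. Along the remaining $n$, Lemma 4.2 bounds $P_0(E_n)$ away from zero. □

REMARK. Since $r$ may be arbitrarily large, part (i) contradicts (Y2) in all three modes, on the cube and on $R^d$. Yu's other hypotheses are met: $f_0$ satisfies the bias assumption for any kernel of order at least $p$, and her covering condition concerns only the kernel. For instance, take $d=p=1$, $m=0$ and the triangular kernel. On the cube, (Y2) asserts the rate $(n^{-1}\log n)^{1/3}$ for $r>2$, whereas no estimator improves on $n^{-1/(3+1/r)}$. Part (ii) also shows that the exponent in Theorem 3.3(ii) is optimal. We do not determine whether the logarithm there is needed.

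The faulty step in Yu (1993) is the last display in the proof of Lemma A2. With $\alpha$ the strong mixing coefficient, it bounds $h_n^{d/t}\sum_i\alpha^{1/t}(i)$. The preceding line requires a bound on $h_n^{-d/t}\sum_i\alpha^{1/t}(i)$, which tends to infinity unless the observations are independent.

Our last result shows that the mixing threshold in Theorem 3.3(iii) cannot be lowered.

**THEOREM 4.4.** *Let $1<r<1+d/p$ and $h_n\asymp(n^{-1}\log n)^{1/(2p+d)}$. There is a stationary sequence with marginal density $f_0$, satisfying (2.2) and (V), for which $\Delta_n/h_n^{p-m}$ is not bounded in probability.*

## APPENDIX

PROOF OF THEOREM 4.4. Apply Lemma 4.1 on $R^d\times(0,1)$, with $\nu(dy,dv)=f_0(y)\,dy\,dv$ and $\theta(y,v)=v^{1/r}$. Let $X_i$ be the first component of the chain. The probability of no jump in $k$ steps is

$$\pi_k=\int_0^1(1-v^{1/r})^k\,dv\asymp k^{-r},$$

and $\beta(k)\le2\pi_k$. Given the jump times, the sequence $X_i$ is constant on each run between jumps, and its values on different runs are iid with density $f_0$. Hence $\mathrm{Cov}(g(X_1),g(X_{1+k}))=\pi_k\mathrm{Var}\,g(X_1)$. Since $r>1$, (V) follows.

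Let $q=\lfloor n^{1/(1+r)}\rfloor$. Among the first $\lfloor n/q\rfloor$ consecutive blocks of length $q$, let $R$ count those with no jump inside. Then $ER=\lfloor n/q\rfloor\pi_{q-1}\asymp1$, and by (2.1)

$$\mathrm{Var}\,R\le C\,\frac nq\Big(\pi_{q-1}+\sum_{j\ge1}\beta(jq)\Big)\le C.$$

So $P(R\ge1)\ge(ER)^2/ER^2\ge c$.

On the event $\{R\ge1\}$, take the first run that occupies $l\ge q$ of the indices $1,\dots,n$, and replace its value $Y$ by an independent copy $Y'$. Off this event change nothing. The new sample has the same law as the old one; call its error $\Delta_n'$. On $\{R\ge1\}$ the two estimates of $D^mf(x)$ differ by

$$\frac{l}{nh_n^{d+m}}\{g_{x,h_n}(Y)-g_{x,h_n}(Y')\}.$$

With conditional probability tending to 1, the two terms in braces, as functions of $x$, have disjoint supports contained in $\mathscr D$. In that case $\Delta_n+\Delta_n'\ge q\|L\|_\infty/(nh_n^{d+m})$. Since $\Delta_n$ and $\Delta'_n$ have the same law, with probability bounded away from zero

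$$\frac{\Delta_n}{h_n^{p-m}}\ge\frac{q\|L\|_\infty}{2nh_n^{p+d}}\asymp n^{\frac1{1+r}-\frac p{2p+d}}(\log n)^{-\frac{p+d}{2p+d}}.$$

The right side tends to infinity because $r<1+d/p$. □
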